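# Can a failure of the sum rule be certified? Hardness, extremal examples and certificates for total feature dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum rule says that the feature dimensionalities of a trained toy model add up to about its width $d$. Tajfar and Tajfar [1] proved a stability bound for a regularised version of this total. They left open the problem of certifying the total from both sides over a ball of weight matrices. We show how far such certificates can go.

From above there is a barrier. For every $\varepsilon>0$ it is NP-hard to tell whether the total reaches $(1-\varepsilon)d$ somewhere in the ball or is at most $\varepsilon d$ throughout it. This holds with or without regularisation, and for radii far below the smallest singular value. The barrier disappears if a constant factor in the radius is conceded: a convex program achieves the factor $6$, while every factor below $2/\sqrt3$ is NP-hard. From below there is no such barrier. Around a matrix that satisfies the sum rule, the minimum is given by a majorisation formula, up to an error of the order of the relative radius. The worst case retains the fraction $(1+2s)/(1+s)^2$ of the total, where $s$ is the relative radius times the condition number.

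**Limitations.** The lower bounds concern worst-case matrices, not trained models. The best radius factor is not determined.

**Keywords:** superposition; feature dimensionality; sum rule; certificates; hardness of approximation; majorisation; Kadison–Singer.

**AI use statement.** This paper was written by an AI system.

## Executive summary

**Question.** Suppose a model passes or fails the sum rule, and its weights are known up to an error $h$ in operator norm. Can one certify that the verdict is not an artefact of that error? This is open problem 6 of [1].

**Sources.** Feature dimensionality is due to Elhage et al. [2]. Scherlis et al. [3] and Ivanov et al. [4] bound its total by $d$ and describe the equality case. For $n$ features of operator norm at most $R$ and a ridge parameter $\lambda>0$, the total changes by $O\big(n(1/\sqrt\lambda+R/\lambda)h\big)$ [1, C7]. We know of no other perturbation bound for the total. Perturbations of leverage scores are studied in [1, 5]. Borrowed techniques are credited where they are used.

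**Main results.**

1. *Hardness* (Theorem 4.1). Unless P = NP, no efficient upper certificate can always improve the trivial bound $d$ to $(1-\varepsilon)d$ when the truth is at most $\varepsilon d$. The exact test of [1], with its threshold $0.85d$ and its ridge range, is also NP-hard to decide over a ball.
2. *The extent of the barrier* (Theorem 5.2). A convex upper certificate at radius $h$ is nearly attained within radius $6h$.
3. *The minimum* (Theorem 6.2). A separable convex formula gives the minimum within a factor $2$ for every matrix, and with no such factor under the sum rule. The additive errors are of the order of the relative radius.
4. *Extremal example* (Theorem 6.3). With singular values in $[\sigma,R]$, the sum rule guarantees $0.85d$ up to radius $(0.632\ldots+o(1))\,\sigma^2/R$ and no further, as $R/\sigma$ and $d$ grow.

**What was verified.** All proofs are given in full, apart from the published tools in §3.1. None uses a computer calculation. They have not been independently reviewed.

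**What is open.** The best radius factor lies in $[2/\sqrt3,\ 3+2\sqrt2]$. We do not know whether the factor $2$ for the minimum can be removed for general matrices.

## Roadmap

Sections 1–3 contain notation, definitions, tools and two preliminary lemmas. Section 4 proves the hardness theorem and does not depend on those lemmas. Section 5 gives the upper certificate, and Section 6 treats the minimum. Section 7 collects the contributions and the open problems.

## 1 Notation and conventions

**Definition 1.1 (D0: conventions).** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. Column $i$ of a matrix $B$ is $B_i$, and $B_I$ consists of the columns in $I$. A principal submatrix is written $M_{II}$.

For a weight matrix $W\in\mathbb R^{d\times n}$ and a ridge parameter $\lambda\ge0$:

- $S_\lambda=WW^\top+\lambda I_d$ has eigenvalues $\nu_1\ge\dots\ge\nu_d$, and $\nu_k=0$ for $k>d$.
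- $\langle x,y\rangle_S=x^\top S_\lambda y$ and $\|x\|_S^2=\langle x,x\rangle_S$.
- $a_i=\|W_i\|$, $q_i=\|W_i\|_S^2$ and $\omega=\|W\|_F^2/d$.
- $\Lambda(W)=[10^{-3}\omega,10^{-1}\omega]$ is the ridge range of [1].

These quantities always refer to the unperturbed matrix. Inputs to algorithms are rational. Letters introduced inside a proof are local to it.

## 2 Definitions

**Definition 2.1 (D1: dimensionality; from [1, 2]).** Put $\tilde D_i(W)=a_i^4/q_i$ if $W_i\neq0$, and $\tilde D_i(W)=0$ otherwise. For $\lambda=0$ this is the feature dimensionality of [2]. The total and its normalised root are
$$T(W)=\sum_i\tilde D_i(W),\qquad \tau(W)=\sqrt{T(W)/d}.$$

**Definition 2.2 (D2: the two ends).** For $h>0$, let $T^+(h)$ and $T^-(h)$ be the supremum and infimum of $T(W+E)$ over $\|E\|_{\rm op}\le h$. Put $\tau^\pm(h)=\sqrt{T^\pm(h)/d}$. Since $T(QW)=T(W)$ for orthogonal $Q$, aligning the ball by rotations changes neither end.

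**Definition 2.3 (D3: relative radius and defect).** In §3.2, §5 and §6 we fix $\gamma>0$ with $S_\lambda\succeq\gamma^2I_d$. The *relative radius* is $\theta=h/\gamma$. With the ridge leverage $\ell_i=W_i^\top S_\lambda^{-1}W_i$, put
$$\Delta_i=\ell_i-\tilde D_i(W),\qquad \Delta=\frac1d\sum_i\Delta_i .$$
Thus $d\Delta$ is the eigenvector term of the defect identity [1, 4].

**Definition 2.4 (D4: the frozen total).** For $W_i\ne0$ and $e\in\mathbb R^d$, put
$$\kappa_i(e)=\max\big(\|W_i+e\|_S^2,\ \gamma^2a_i^2\big),\qquad \psi_i(e)=\frac{a_i^2}{\sqrt{\kappa_i(e)}}.$$
For $W_i=0$ put $\psi_i=0$. Let $\Psi(E)=\big(\frac1d\sum_i\psi_i(E_i)^2\big)^{1/2}$. Zero columns of $W$ are omitted from the objectives of all programs below.

## 3 Tools and preliminary facts

### 3.1 Tools

**Tool 3.1 (range [1, 3, 4]).** For every $W$ and $\lambda\ge0$ we have $T(W)\le d$, and $\tilde D_i(W)\le a_i^2/(a_i^2+\lambda)$ if $W_i\neq0$. Also $\Delta_i\ge0$. If $\lambda=0$ and $T(W)=d$, then $\Delta=0$ and every nonzero column is an eigenvector of $WW^\top$.

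**Tool 3.2 (hard problems).** The following are NP-hard.

1. For any fixed $c>1$, given a set system and an integer $k\ge1$: distinguishing "there is an exact cover by $k$ sets" from "every cover uses at least $ck$ sets" ([6], in the form used in [7]).
2. For any fixed $\varepsilon>0$: approximating the independence number of an $m$-vertex graph within a factor $m^{1-\varepsilon}$ [8].
3. Deciding whether a family of triples on $3k$ points contains $k$ disjoint triples [9].

**Tool 3.3 (Marcus, Spielman and Srivastava [10, Theorem 1.4]).** Let $v_j$ be finitely many independent, finitely supported random vectors with $\sum_j\mathbb E\,v_jv_j^\top\preceq bI$ and $\mathbb E\|v_j\|^2\le\epsilon$. Then some outcome has
$$\Big\|\sum_jv_jv_j^\top\Big\|_{\rm op}\le(\sqrt b+\sqrt\epsilon)^2.$$
The source assumes that the sum equals $I$. Adding short deterministic vectors and rescaling gives this form.

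**Tool 3.4 (majorisation [11]).**

1. (Ky Fan.) If $\Pi$ is an orthogonal projection of rank at most $k$, then $\operatorname{tr}(S_\lambda\Pi)\le\nu_1+\dots+\nu_k$.
2. If $z$ is weakly submajorised by $x$, then $z\le z'$ entrywise for some $z'$ majorised by $x$.
3. (Horn.) If $z'$ is majorised by $x$, then $z'$ is the diagonal of $Q^\top\operatorname{diag}(x)Q$ for some real orthogonal $Q$.

**Tool 3.5 (standard methods).** The Paley–Zygmund inequality states that $\Pr(X>u\,\mathbb EX)\ge(1-u)^2(\mathbb EX)^2/\mathbb EX^2$ for $X\ge0$ and $0\le u<1$. We also use the ellipsoid method [12]. It optimises a convex function to a prescribed additive accuracy in polynomial time, given evaluation and separation oracles and inner and outer radii of polynomial bit length.

### 3.2 Preliminary facts P1 and P2

The first lemma says that $S_\lambda$ can be frozen at the centre of the ball. The error does not involve the largest singular value.

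**Lemma 3.6 (P1: freezing).** If $\|E\|_{\rm op}\le h$ and $W'=W+E$, then
$$\Big|\sqrt{\tilde D_i(W')}-\psi_i(E_i)\Big|\le\theta\sqrt{\tilde D_i(W')}+\frac{2\|E_i\|}\gamma,\qquad |\tau(W')-\Psi(E)|\le3\theta. \tag{1}$$
Moreover,
$$|\tau(W')-\tau(W)|\le\Big(\frac3\gamma+\frac{\sqrt{\omega+\lambda}}{\gamma^2}\Big)h. \tag{2}$$

*Proof.*

*Step 1.* For $a,u\ge0$ let $g(a,u)=a^2/\max(u,\gamma a)$, with $g(0,u)=0$. Differentiating on the regions $u\ge\gamma a$ and $u\le\gamma a$ shows that $g$ is $2/\gamma$-Lipschitz in $a$ and $1/\gamma^2$-Lipschitz in $u$.

*Step 2.* Let $x=W_i'$, $u=\|x\|_S$ and $u'=(\|W'^\top x\|^2+\lambda\|x\|^2)^{1/2}$. Then $|u-u'|\le\|E^\top x\|\le\theta u$. For $x\ne0$ we have $\sqrt{\tilde D_i(W')}=\|x\|^2/u'$ and $g(\|x\|,u)=\|x\|^2/u$. These differ by at most $\theta\sqrt{\tilde D_i(W')}$. For $x=0$ both vanish.

*Step 3.* We have $\psi_i(E_i)=g(a_i,u)$ and $|\,\|x\|-a_i|\le\|E_i\|$. With Steps 1–2 this gives the first part of (1). The second follows from Minkowski's inequality, $T(W')\le d$ and $\|E\|_F^2\le dh^2$.

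*Step 4.* Step 1 gives $|\psi_i(E_i)-\psi_i(0)|\le\|E_i\|_S/\gamma^2$. Also $\sum_i\|E_i\|_S^2\le h^2\operatorname{tr}S_\lambda=h^2d(\omega+\lambda)$, and $\Psi(0)=\tau(W)$. This gives (2). ∎

Unlike the bound in [1], inequality (2) has no factor $n$, and it uses the mean squared singular value in place of the largest one.

**Remark 3.7 (one feature).** By (1), both ends of $\sqrt{\tilde D_i}$ over the ball are determined within $3\theta$ by the extrema of $\|W_i+e\|_S$ over $\|e\|\le h$. These are trust-region problems, which are efficiently solvable. The difficulty for the total is that all columns share one perturbation budget.

**Lemma 3.8 (P2: the shared budget).** The set of vectors $(\|E_i\|_S^2)_{i\le n}$ with $\|E\|_{\rm op}\le h$ equals
$$\mathcal Z=\Big\{z\in[0,\infty)^n:\ \sum_{i\in I}z_i\le h^2(\nu_1+\dots+\nu_{|I|})\ \text{ for all }I\Big\}.$$

*Proof.*

*Step 1.* Let $\Pi$ project onto the range of $E_I$. Then $E_IE_I^\top\preceq h^2\Pi$, and Tool 3.4(1) gives the inequality for $I$.

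*Step 2.* Conversely, let $z\in\mathcal Z$. Let $U\in\mathbb R^{d\times n}$ have the leading $\min(d,n)$ orthonormal eigenvectors of $S_\lambda$ as its first columns, followed by zeros. Then $U^\top S_\lambda U=\operatorname{diag}(\nu_1,\dots,\nu_n)$. By Tool 3.4(2)–(3), some $E=hUQ$ with $Q$ orthogonal has $\|E_i\|_S^2\ge z_i$ for all $i$. Shrinking its columns gives equality and does not increase the operator norm. ∎

## 4 T1: the upper end cannot be certified

A column loses almost all its dimensionality when it tilts slightly towards a much heavier direction. A perturbation of size $h$ can undo the tilts of a set of columns only if those tilts form a matrix of norm at most $h$. The upper end therefore contains a column selection problem. Stacking several scales lets that problem control nearly all $d$ dimensions.

Call $(W,\lambda,h)$ a *small-radius instance* if $W$ is square, $h\le d^{-2}\sigma_{\min}(W)$, and either $\lambda=0$ or $h\le d^{-2}\sqrt\lambda$.

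**Theorem 4.1 (hardness).** Fix $\varepsilon\in(0,1/2)$ and $1\le C<2/\sqrt3$. Tasks (a)–(c) are NP-hard on small-radius instances whose condition number is polynomial in $d$. This holds for $\lambda=0$, and also for $\lambda>0$.

(a) Distinguishing $T^+(h)\ge(1-\varepsilon)d$ from $T^+(h)\le\varepsilon d$.

(b) Approximating $T^+(h)$ within a factor $d^{1-\varepsilon}$.

(c) Given $v$, distinguishing $T^+(h)\ge v+\frac14$ from $T^+(Ch)\le v-\frac14$.

The following is NP-hard as well.

(d) Deciding whether $T^+(h)\ge0.85\,d$, for square $W$, $\lambda\in\Lambda(W)$ and $h\le\varepsilon\sqrt\lambda$.

*Credit:* $\tilde D_i$ equals $\mathrm{SIR}/(1+\mathrm{SIR})$, where SIR is the signal-to-interference ratio of a matched filter (see [13]). Sensitivity to a heavy direction is known there as the near–far effect. The constant $2/\sqrt3$ comes from the column selection gap of Ipsen and Saibaba [14, Theorem 7].

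### 4.1 A matrix with many scales

**Definition 4.2 (the ladder).** Let $B\in\mathbb R^{m\times m}$ with $\|B\|_{\rm op}\le1$, and put
$$\alpha(B,u)=\max\{|I|:\ \|B_I\|_{\rm op}\le u\}.$$
Let $L\ge2$, $\xi\in(0,1]$ and $d_0=Lm+1$, and take an integer $K\ge9d_0/\xi$. Set $K_1=K$ and $K_{j+1}=KK_j^2$.

Split the $d_0$ coordinates into levels $1,\dots,L$ of size $m$ and a level $L+1$ of size one. The ladder is the block matrix
$$W^\star=\begin{pmatrix}K_1I_m&&&&\\ B&K_2I_m&&&\\ &\ddots&\ddots&&\\ &&B&K_LI_m&\\ &&&2\cdot\mathbf 1^\top&K_{L+1}\end{pmatrix}.$$

**Proposition 4.3 (the upper end of the ladder).** Let $0<h\le1$ and $0\le\lambda\le K$. Let $W=W^\star\oplus\sigma_0I_{d_1}$, where $\sigma_0\ge0$ and $d_1\ge0$. Put $\pi=(\sigma_0+h)^2/((\sigma_0+h)^2+\lambda)$. Then
$$(L-1)\,\alpha(B,h)+\tfrac34\ \le\ T^+(h)-\pi d_1\ \le\ (L-1)\,\alpha(B,h+\xi)+\tfrac54. \tag{3}$$

The padding $\sigma_0I_{d_1}$ is needed only for Theorem 4.1(d).

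*Proof.* The off-diagonal part of $W$ has operator norm $2\sqrt m$, because its blocks occupy disjoint rows and columns.

*Step 1 (a good perturbation).* Choose $I$ attaining $\alpha(B,h)$. Let $E$ cancel the columns $I$ in each of the $L-1$ copies of $B$, and let it equal $hI_{d_1}$ on the padding. Its blocks occupy disjoint rows and columns, so $\|E\|_{\rm op}\le h$.

*Step 2 (lower bound).* In $W+E$, each padding column has dimensionality $\pi$. The $(L-1)|I|$ straightened columns and the column of level $L+1$ are multiples of coordinate vectors. The row through such a column has diagonal entry at least $K$, and its other entries have squared sum at most $4m$. So the column has dimensionality at least $1-(4m+\lambda)/K^2$. The total shortfall is at most
$$d_0\frac{4m+K}{K^2}\le\frac4{81}+\frac19<\frac14 .$$

*Step 3 (an arbitrary perturbation).* Let $\|E\|_{\rm op}\le h$ and $W'=W+E$. Then $W'$ differs from the diagonal part of $W$ by a matrix of norm at most $3\sqrt m\le K/2$. Let $x$ be a column of $W'$ in level $j\le L$, and let $f$ be its component in level $j+1$. We have $\|x\|\le\frac32K_j$. Call $x$ *tilted* if $\|f\|\ge\xi/\sqrt m$.

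*Step 4 (tilted columns contribute little).* Since $K\xi/\sqrt m\ge9\sqrt{d_0}$, a tilted column satisfies
$$\|W'^\top x\|\ge K_{j+1}\|f\|-3\sqrt m\,\|x\|\ge9\sqrt{d_0}\,K_j^2-\tfrac92\sqrt m\,K_j\ge\tfrac92\sqrt{d_0}\,K_j^2 .$$
Its dimensionality is at most $\|x\|^4/\|W'^\top x\|^2\le1/(4d_0)$. All tilted columns together contribute at most $1/4$.

*Step 5 (few columns are untilted).* Every column of level $L$ is tilted, since there $|f|\ge2-h\ge1$. Let $J$ be the set of untilted columns of a level $j<L$. Their components $f$ form a matrix of Frobenius norm at most $\xi$. This matrix is $B_J$ plus a submatrix of $E$. Hence $\|B_J\|_{\rm op}\le h+\xi$, and $|J|\le\alpha(B,h+\xi)$.

*Step 6 (upper bound).* By Tool 3.1, each untilted column and the column of level $L+1$ contribute at most $1$. A padding column has length at most $\sigma_0+h$, so it contributes at most $\pi$. Adding these to Step 4 gives (3). ∎

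### 4.2 Selecting almost all columns, or almost none

We first turn semidefiniteness into a norm bound. Such shifts by the identity are standard in hardness proofs for sparse PCA [15].

**Lemma 4.4 (shift).** Let $M$ be symmetric with $\|M\|_{\rm op}\le1$, and let $\beta\in(0,1]$. Put
$$B=\tfrac12\big(I_m-\tfrac\beta2M\big),\qquad h=\tfrac12+\tfrac{\beta^2}{16},\qquad \xi=\tfrac{\beta^2}8 .$$
Then $\|B\|_{\rm op}\le1$. If $M_{II}\succeq0$, then $\|B_I\|_{\rm op}\le h$. If $M_{II}$ has an eigenvalue at most $-\beta$, then $\|B_I\|_{\rm op}>h+\xi$.

*Proof.* The first claim is the triangle inequality. Let $y$ be a unit vector supported on $I$.

*Step 1.* If $y^\top My\ge0$, then $\|2By\|^2=1-\beta y^\top My+\frac{\beta^2}4\|My\|^2\le1+\frac{\beta^2}4\le(2h)^2$.

*Step 2.* If $y^\top My\le-\beta$, then $\|By\|\ge y^\top By\ge\frac12+\frac{\beta^2}4>h+\xi$. ∎

**Lemma 4.5 (large semidefinite submatrices).** Fix an integer $r\ge19$. The input is a symmetric $m\times m$ matrix $M$ with $\|M\|_{\rm op}\le1$, and a number $\beta\in(0,1]$ with $1/\beta$ polynomial in $m$. It is NP-hard to distinguish:

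- **Yes:** $M_{II}\succeq0$ for some $I$ with $|I|\ge(1-1/r)m$.
- **No:** $M_{II}$ has an eigenvalue at most $-\beta$ whenever $|I|>17m/r$.

*Credit:* passing from exact covers to linear equations follows [7]. Amplifying a gap by pseudorandom combinations of equations follows [16, 17]. We prove the version we need.

*Proof.*

*Step 1 (source problem).* Take an instance of Tool 3.2(1) with $c=r^2$. Let $A$ be its incidence matrix, with one column for each of the $p$ sets. Let $x_0$ be the minimum-norm solution of $Ax=\mathbf 1$, and let $P$ project orthogonally onto $\ker A$. Both are rational and computable in polynomial time.

If there is no solution, or if $\|x_0\|^2>p$, there is no exact cover. Otherwise the $p$ sets form a cover, so $ck>p$ rules out the No case. We may therefore assume that $x_0$ exists, $\|x_0\|^2\le p$ and $ck\le p$. Every solution satisfies $x=x_0+Px$.

*Step 2 (test vectors).* Let $Q$ be the least power of two with $Q\ge2p$. Choose a multiple $\varrho$ of $1/Q$ in $[1/(2ck),1/(ck)]$.

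Evaluate two independent uniform polynomials of degree at most $3$ over $\mathbb F_Q$ at $p$ distinct points. The first yields four-wise independent bits $b_1,\dots,b_p$ of mean $\varrho$. The second yields four-wise independent uniform signs $\chi_1,\dots,\chi_p$. Put $u=(b_l\chi_l)_{l\le p}$.

Take $r$ independent copies $u^{(j)}$ and independent uniform $g_j\in\{1,\dots,r\}$, and put $w=\sum_{j\le r}g_ju^{(j)}$. The sample space has $m=(rQ^8)^r$ equally likely points. List the corresponding vectors $w_1,\dots,w_m$ as the rows of a matrix $V$.

*Step 3 (an exact cover passes most tests).* Let $x\in\{0,1\}^p$ describe an exact cover by $k$ sets. A union bound gives $\Pr(\langle w,x\rangle\ne0)\le rk\varrho\le1/r$.

*Step 4 (one test in the No case).* Let $x$ be any real solution of $Ax=\mathbf 1$. The indices $J=\{l:x_l\ge1/p\}$ form a cover, so $|J|\ge ck$. The variable $X=\sum_{l\in J}b_l$ has mean $\mu\ge1/2$ and $\mathbb EX^2\le\mu+\mu^2$. Hence $\Pr(X>0)\ge1/3$.

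Condition on bits with $X>0$. Then $Z=\langle u,x\rangle$ has $\mathbb EZ^2\ge p^{-2}$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Paley–Zygmund, $|Z|\ge1/(2p)$ with conditional probability at least $3/16$. Its unconditional probability is therefore at least $1/16$.

*Step 5 (amplification).* Except with probability $(15/16)^r\le16/r$, some $j$ has $|\langle u^{(j)},x\rangle|\ge1/(2p)$. Fix everything but that $g_j$. At most one value of $g_j$ puts $\langle w,x\rangle$ in the open interval $(-\frac1{4p},\frac1{4p})$. So in the No case, every real solution $x$ satisfies
$$\Pr\big(|\langle w,x\rangle|<\tfrac1{4p}\big)\le17/r. \tag{4}$$

*Step 6 (the matrix).* Put $\Gamma=mp^2r^4$ and
$$M=\frac1\Gamma\Big(p\,VPV^\top-(Vx_0)(Vx_0)^\top\Big),\qquad \beta=\frac1{16p^2\Gamma}.$$
The entries of $V$ are at most $r^2$ in absolute value. Both matrices in the bracket are positive semidefinite with norm at most $p\|V\|_F^2\le\Gamma$. Hence $\|M\|_{\rm op}\le1$.

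*Step 7 (Yes).* For $x$ as in Step 3, let $I=\{i:\langle w_i,x\rangle=0\}$. If $y$ is supported on $I$, then $\langle V^\top y,x\rangle=0$, so $\langle V^\top y,x_0\rangle=-\langle PV^\top y,x\rangle$. Since $\|x\|^2\le p$,
$$\Gamma\,y^\top My=p\|PV^\top y\|^2-\langle PV^\top y,x\rangle^2\ge0 .$$

*Step 8 (No).* Let $|I|>17m/r$. Choose a solution $x$ of $Ax=\mathbf 1$ that minimises $\sum_{i\in I}\langle w_i,x\rangle^2$. Put $y_i=\langle w_i,x\rangle$ for $i\in I$, and $y_i=0$ otherwise. By (4), $\|y\|\ge1/(4p)$.

The normal equations say $PV^\top y=0$. Hence $\langle V^\top y,x_0\rangle=\langle V^\top y,x\rangle=\|y\|^2$, and
$$y^\top My=-\|y\|^4/\Gamma\le-\beta\|y\|^2. \qquad∎$$

### 4.3 Proof of Theorem 4.1

In (a)–(c) we use $W=W^\star$, so $d=d_0$. We take $K=\max(d^4,\lceil9d/\xi\rceil)$ and either $\lambda=0$ or $\lambda=K$. Then $\sigma_{\min}(W)\ge K/2\ge d^2$ and $h\le1$, so the instance has small radius. In each case $L$ is constant and $1/\xi$ is polynomial in $m$. Hence the construction takes polynomial time, and the condition number is polynomial in $d$.

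*Proof of (a).*

*Step 1.* Let $r=\lceil19/\varepsilon\rceil$. Apply Lemma 4.4 to an instance of Lemma 4.5, and build the ladder with $L=r$. Then $d=rm+1$.

*Step 2.* In the Yes case, (3) gives $T^+(h)\ge(r-1)(1-1/r)m+\frac34\ge d-3d/r\ge(1-\varepsilon)d$.

*Step 3.* In the No case, $\alpha(B,h+\xi)\le17m/r$. So (3) gives $T^+(h)\le17m+\frac54\le19d/r\le\varepsilon d$. ∎

*Proof of (b).*

*Step 1.* Given a graph on $m$ vertices, let $M$ be $-1/m$ times its adjacency matrix, and let $\beta=1/m$. If $I$ is independent, then $M_{II}=0$. Otherwise $M_{II}$ has an eigenvalue at most $-\beta$.

*Step 2.* By Lemma 4.4, both $\alpha(B,h)$ and $\alpha(B,h+\xi)$ equal the independence number $\alpha_0\ge1$. With $L=2$, (3) gives $\alpha_0\le T^+(h)\le\frac94\alpha_0$, and $d=2m+1$. Apply Tool 3.2(2) with $\varepsilon/2$. ∎

*Proof of (c).*

*Step 1.* Increase $C$ slightly to make it rational, and fix a rational $u\ge\sqrt3$ with $Cu<2$. Take $m$ triples on $3k$ points, repeating triples so that $m\ge3k$. Let $B$ be the incidence matrix divided by $2m$, made square by zero rows. Then $\|B\|_{\rm op}\le1$.

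*Step 2.* If the triples in $I$ are disjoint, then $\|B_I\|_{\rm op}\le\sqrt3/(2m)$. If two of them meet, then $\|B_I\|_{\rm op}\ge2/(2m)$. Put $h=u/(2m)$ and $\xi=(2-Cu)/(4m)$. Both $\alpha(B,h)$ and $\alpha(B,Ch+\xi)$ then equal the largest number of disjoint triples.

*Step 3.* Take $L=2$ and $v=k+\frac12$. If $k$ disjoint triples exist, (3) gives $T^+(h)\ge v+\frac14$. Otherwise (3) at radius $Ch$ gives $T^+(Ch)\le v-\frac14$. ∎

*Proof of (d).*

*Step 1.* Start from the ladder in (c). Enlarge $K$ if necessary, so that $\varsigma=\lfloor\sqrt K\rfloor\ge3/\varepsilon$. Put
$$d_1=\Big\lceil\frac{\|W^\star\|_F^2}{10\varsigma^2}\Big\rceil,\qquad \pi=0.85+\frac{0.85\,d_0-v}{d_1},\qquad \lambda=\varsigma^2\,\frac{1-\pi}\pi,\qquad \sigma_0=\varsigma-h .$$
Let $W=W^\star\oplus\sigma_0I_{d_1}$. Its size $d=d_0+d_1$ is polynomial, and $\pi$ is the number in Proposition 4.3.

*Step 2.* Since $d_1\ge K^5/10\ge20d_0$, we have $\pi\in[0.8,0.9]$. Hence $\varsigma^2/9\le\lambda\le\varsigma^2/4\le K$, and $h\le1\le\varepsilon\sqrt\lambda$.

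*Step 3.* The choice of $d_1$ gives $5\varsigma^2\le\omega\le11\varsigma^2$. So $\lambda/\omega\in[\frac1{99},\frac1{20}]$, and $\lambda\in\Lambda(W)$.

*Step 4.* We have $v+\pi d_1=0.85\,d$. By (3), $T^+(h)\ge0.85\,d+\frac14$ if $k$ disjoint triples exist, and $T^+(h)\le0.85\,d-\frac14$ otherwise. ∎

**Corollary 4.6 (the trivial certificate is optimal in the worst case).** Fix $\varepsilon\in(0,1/2)$. Consider a polynomial-time algorithm that always outputs a valid upper bound on $T^+(h)$. Unless P = NP, it outputs at least $(1-\varepsilon)d$ on some small-radius instance with $T^+(h)\le\varepsilon d$.

*Proof.* Otherwise, comparing its output with $(1-\varepsilon)d$ would solve task (a). ∎

**Remark 4.7 (where the hardness lies).** In (a)–(c), every matrix in the ball has smallest singular value at least $K/2$. The ball therefore avoids the discontinuities found in [1], and the effective dimension $\sum_i\ell_i$ stays within $4d/K\le4d^{-3}$ of $d$. All the difficulty is in the eigenvector term of the defect identity.

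## 5 T2: an upper certificate that loses a factor 6 in the radius

We let each column choose its perturbation at random, and impose the budget only in expectation. This gives a convex program. The next lemma removes the randomness without lowering the objective.

**Lemma 5.1 (rounding).** Let $e_1,\dots,e_n$ be finitely supported random vectors in $\mathbb R^d$ with $\|e_i\|\le h$ and $\sum_i\mathbb E\,e_ie_i^\top\preceq h^2I_d$. Let $\phi_i:\mathbb R^d\to[0,\infty)$ be arbitrary. Then some $E$ satisfies
$$\|E\|_{\rm op}\le(3+2\sqrt2)h<6h,\qquad \sum_i\phi_i(E_i)\ge\sum_i\mathbb E\,\phi_i(e_i).$$

*Credit:* repeated halving by Tool 3.3 is used in [18], and its selector form is in Bownik [19]. Rounding one binary digit at a time goes back to [20]. We claim no novelty for the method.

*Proof.* Scale so that $h=1$.

*Step 1 (dyadic probabilities).* Round all probabilities down to multiples of $2^{-k}$, and move the surplus to the zero vector. The hypotheses persist, and the expected objective converges as $k\to\infty$. We shall choose each $E_i$ from the support of $e_i$ or as $0$. There are finitely many such matrices, so it suffices to treat dyadic probabilities.

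*Step 2 (stages).* A system at stage $j$ is a list of $2^j$ vectors for each $i$. Its *load* is $b_j=\|2^{-j}\sum uu^\top\|_{\rm op}$ and its *value* is $2^{-j}\sum\phi_i(u)$. Both sums run over all entries of all lists. We start at stage $k$, with $b_k\le1$.

*Step 3 (one halving).* Pair the entries within each list. Independently for each pair $\{u,u'\}$, draw one of the four vectors
$$2^{(1-j)/2}(u,\pm u'),\qquad 2^{(1-j)/2}(u',\pm u)$$
in $\mathbb R^{2d}$, uniformly. The second-moment matrices sum to at most $b_jI_{2d}$, and each squared norm is at most $2^{2-j}$. By Tool 3.3, some outcome has a sum of outer products of norm at most $(\sqrt{b_j}+2^{1-j/2})^2$.

*Step 4 (keep the better half).* The first and second components of that outcome define two systems at stage $j-1$, after the signs are discarded. Their loads are the norms of the two diagonal blocks. Their values average to the old value. Keep one whose value is at least the old value.

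*Step 5.* At stage $0$ we have a matrix $E$ with
$$\|E\|_{\rm op}=\sqrt{b_0}\le1+\sum_{j\ge1}2^{1-j/2}=3+2\sqrt2. \qquad∎$$

Fix $\delta\in(0,1)$. For each nonzero column, let $G_i$ consist of the numbers $\gamma^{-2}(1-\delta)^k$, $k=0,1,\dots$, up to the first one that is at most $a_i^2/\big(2(a_i^2+h^2)\operatorname{tr}S_\lambda\big)$. Define
$$\mathcal U=\max\ \frac1d\sum_i\sum_{t\in G_i}p_{it}\Big[2ta_i^2-t^2\kappa_i(y_{it}/p_{it})\Big], \tag{5}$$
where the variables $p_{it}\ge0$ and $y_{it}\in\mathbb R^d$ satisfy
$$\sum_tp_{it}\le1,\qquad \|y_{it}\|\le hp_{it},\qquad \sum_{i,t}\frac{y_{it}y_{it}^\top}{p_{it}}\preceq h^2I_d .$$
Terms with $p_{it}=0$ are read as zero.

**Theorem 5.2 (upper certificate).** The number $\mathcal U$ can be computed to a prescribed additive accuracy in time polynomial in the input length and $1/\delta$. It satisfies
$$\tau^+(h)\ \le\ \sqrt{\mathcal U}+3\theta+\delta\ \le\ \tau^+(6h)+21\theta+\delta. \tag{6}$$
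Unless P = NP, no quantity computable in such time can replace the middle term if $6$ is lowered to a constant $C\in[1,2/\sqrt3)$, whatever constant replaces $21$.

*Proof.*

*Step 1 (convexity).* Each $\kappa_i$ is convex, and so is its perspective $p\,\kappa_i(y/p)$. The last constraint is a linear matrix inequality by the Schur complement. The grids have polynomial size. The feasible set is bounded and contains a ball around $p_{it}=1/(2|G_i|)$, $y_{it}=0$, with radius of polynomial bit length. So Tool 3.5 applies.

*Step 2 (an identity).* With $t^*=a_i^2/\kappa_i(e)$,
$$2ta_i^2-t^2\kappa_i(e)=\psi_i(e)^2\big[1-(1-t/t^*)^2\big]. \tag{7}$$
For $\|e\|\le h$ we have $\gamma^2a_i^2\le\kappa_i(e)\le2(a_i^2+h^2)\operatorname{tr}S_\lambda$. Hence some $t\in G_i$ has $t/t^*\in[1-\delta,1]$.

*Step 3 (validity).* Given $\|E\|_{\rm op}\le h$, choose such a $t$ for each $e=E_i$. Set $p_{it}=1$ and $y_{it}=E_i$, and set the other variables to zero. Then $\mathcal U\ge(1-\delta^2)\Psi(E)^2$, so $\sqrt{\mathcal U}\ge(1-\delta)\Psi(E)$. Lemma 3.6 and $\tau\le1$ give the first inequality of (6).

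*Step 4 (near attainment).* Given an optimal $(p,y)$, let $e_i=y_{it}/p_{it}$ with probability $p_{it}$, and $e_i=0$ otherwise. By (7), $d\,\mathcal U\le\sum_i\mathbb E\,\psi_i(e_i)^2$. Lemma 5.1 gives $E$ with $\|E\|_{\rm op}\le6h$ and $\Psi(E)^2\ge\mathcal U$. Lemma 3.6 at radius $6h$ gives $\sqrt{\mathcal U}\le\tau^+(6h)+18\theta$.

*Step 5 (the factor cannot be small).* On the instances of Theorem 4.1(c), take $\gamma=d^2h$ and $\delta=d^{-2}$, so that $\theta=d^{-2}$. A replacement $u$ for the middle term would have $du^2\ge v+\frac14$ in one case and $du^2\le v-\frac14+O(1/d)$ in the other. It would separate them for large $d$. ∎

## 6 T3: the lower end

Lowering the total needs no precise cancellation. It is enough to add interference, and Lemma 3.8 says how much is available.

### 6.1 A formula for the minimum

**Definition 6.1.** Put
$$\mathcal F=\min_{z\in\mathcal Z}\frac1d\sum_i\frac{a_i^4}{q_i+z_i},\qquad \mathcal L=\min_{z\in\mathcal Z,\;Y}\frac1d\sum_i\frac{a_i^4}{q_i+2\langle W_i,Y_i\rangle_S+z_i},$$
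where $\|Y\|_{\rm op}\le h$ and $\langle W_i,Y_i\rangle_S\ge0$ for all $i$. Both programs are convex, and membership in $\mathcal Z$ is tested by sorting. So Tool 3.5 applies to them.

**Theorem 6.2 (the minimum).** For every $W$ with $S_\lambda\succeq\gamma^2I_d$:

(a) $\sqrt{\mathcal F/2}-3\theta\le\tau^-(h)\le\sqrt{\mathcal F}+3\theta$.

(b) $\tau^-(h)\ge\sqrt{\mathcal F}-\frac25\sqrt\Delta-4\theta$. In particular, $|\tau^-(h)-\sqrt{\mathcal F}|\le4\theta$ when $\Delta=0$.

(c) $\tau^-(2h)-9\theta\le\sqrt{\mathcal L}-3\theta\le\tau^-(h)$.

The trained models reported in [1] have $\Delta<0.0026$, so for them $\frac25\sqrt\Delta<0.021$.

In the proofs, for $\|E\|_{\rm op}\le h$ we write $z_i=\|E_i\|_S^2$ and $c_i=\langle W_i,E_i\rangle_S$. Then $z\in\mathcal Z$. Since $q_i\ge\gamma^2a_i^2$,
$$q_i+z_i+2c_i\ \le\ \kappa_i(E_i)\ \le\ q_i+z_i+2|c_i|. \tag{8}$$
Changing the sign of a column of $E$ preserves both $z$ and $\|E\|_{\rm op}$.

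*Proof of (a).*

*Step 1.* We have $2|c_i|\le q_i+z_i$, so (8) gives $\Psi(E)^2\ge\mathcal F/2$ for every $E$.

*Step 2.* Realise an optimal $z$ by Lemma 3.8, and choose the signs so that all $c_i\ge0$. Then (8) gives $\Psi(E)^2\le\mathcal F$. Lemma 3.6 converts both bounds to $\tau$. ∎

*Proof of (b).*

*Step 1.* Put $\mu_i=q_i/a_i^2$ and $r_i=S_\lambda W_i-\mu_iW_i$. Expanding gives
$$r_i^\top S_\lambda^{-1}r_i=\mu_i^2\ell_i-q_i=\mu_i^2\Delta_i.$$
Now $c_i=\mu_i\langle W_i,E_i\rangle+\langle r_i,E_i\rangle$. Cauchy–Schwarz on each term gives
$$a_i^2|c_i|\le q_i\big(a_i\|E_i\|+\sqrt{\Delta_iz_i}\big).$$

*Step 2.* By (8) and the convexity of $u\mapsto u^{-1/2}$,
$$\psi_i(E_i)\ge\frac{a_i^2}{\sqrt{q_i+z_i}}-\frac{a_i^2|c_i|}{(q_i+z_i)^{3/2}} .$$

*Step 3.* We have $q_ia_i/(q_i+z_i)^{3/2}\le1/\gamma$. With $u=z_i/(q_i+z_i)$ we also have
$$\frac{q_i\sqrt{z_i}}{(q_i+z_i)^{3/2}}=(1-u)\sqrt u\le\frac2{3\sqrt3}<\frac25.$$
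Therefore
$$\frac{a_i^2}{\sqrt{q_i+z_i}}\le\psi_i(E_i)+\frac{\|E_i\|}\gamma+\frac25\sqrt{\Delta_i}.$$

*Step 4.* Minkowski's inequality gives $\sqrt{\mathcal F}\le\Psi(E)+\theta+\frac25\sqrt\Delta$. Apply Lemma 3.6. ∎

*Proof of (c).*

*Step 1.* Given $E$, obtain $Y$ by changing signs of columns so that $\langle W_i,Y_i\rangle_S=|c_i|$. Then (8) gives $\Psi(E)^2\ge\mathcal L$.

*Step 2.* Let $(z,Y)$ be optimal. Realise $z$ by a matrix $Z$ as in Lemma 3.8, with signs chosen so that $\langle W_i+Y_i,Z_i\rangle_S\ge0$. Then
$$\|W_i+Y_i+Z_i\|_S^2\ge q_i+2\langle W_i,Y_i\rangle_S+z_i.$$
So $\Psi(Y+Z)^2\le\mathcal L$, and $\|Y+Z\|_{\rm op}\le2h$.

*Step 3.* Apply Lemma 3.6 at radius $h$ to Step 1, and at radius $2h$ to Step 2. ∎

### 6.2 The worst case under the sum rule

**Theorem 6.3 (extremal law).** Let $\lambda=0$ and $0<\sigma\le R$. Put
$$\theta=\frac h\sigma,\qquad s=\frac{Rh}{\sigma^2},\qquad \mathcal G(s)=\frac{1+2s}{(1+s)^2}.$$

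(a) If $T(W)=d$ and the singular values of $W$ lie in $[\sigma,R]$, then $\tau^-(h)\ge\sqrt{\mathcal G(s)}-5\theta$.

(b) For every $d$, some such $W$ with $n\le2d$ has $\tau^-(h)\le\sqrt{\mathcal G(s)+1/d}+3\theta$.

*Proof of (a).* Take $\gamma=\sigma$.

*Step 1.* By Tool 3.1, each nonzero $W_i$ is an eigenvector of $S_0=WW^\top$, say with eigenvalue $\mu_i$. For every function $f$,
$$\sum_ia_i^2f(\mu_i)=\operatorname{tr}\big(S_0f(S_0)\big)=\sum_{k\le d}\nu_kf(\nu_k).$$

*Step 2.* Put $t_0=1/(\sigma^2(1+s))$ and $t_i=\min(t_0,1/\mu_i)$. Completing the square gives $a_i^4/(q_i+z_i)\ge2t_ia_i^2-t_i^2(q_i+z_i)$. Sum over $i$, using Step 1 and $\sum_iz_i\le h^2\sum_k\nu_k$:
$$1-\mathcal F\le\frac1d\sum_{k\le d}\Big[(1-t_0\nu_k)_+^2+t_0^2h^2\nu_k\Big].$$

*Step 3.* The bracket is convex in $\nu_k$, so its maximum on $[\sigma^2,R^2]$ is at an endpoint. At $\sigma^2$ it equals $(s^2+\theta^2)/(1+s)^2$. At $R^2$ the second term equals $s^2/(1+s)^2$. The first term is then at most $\theta^2$, because
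$$t_0R^2=\frac{(R/\sigma)^2}{1+\theta R/\sigma}\ge\frac1{1+\theta}.$$

*Step 4.* Hence $\mathcal F\ge\mathcal G(s)-\theta^2$, and $\sqrt{\mathcal F}\ge\sqrt{\mathcal G(s)}-\theta$. Apply Theorem 6.2(b) with $\Delta=0$. ∎

*Proof of (b).*

*Step 1.* Let $k=\lceil d/(1+s)\rceil$. If $k=d$, then $\mathcal G(s)\ge1/(1+s)>1-1/d$, and $W=RI_d$ works. Assume $k<d$, and put $r=\lceil k/(d-k)\rceil$.

*Step 2.* Give each of the first $k$ coordinate axes one column of length $R$. Give each remaining axis $r$ columns of length $\sigma/\sqrt r$. Then $n\le2d$ and $T(W)=d$, and the singular values are $R$ and $\sigma$.

*Step 3.* Put $z_i=0$ on the first $k$ columns and $z_i=kh^2R^2/(r(d-k))$ on the others. Each entry is at most $h^2R^2$, and their sum is $kh^2R^2$. So $z\in\mathcal Z$.

*Step 4.* Since $k/(d-k)\ge1/s$,
$$d\,\mathcal F\le k+\frac{d-k}{1+s^2k/(d-k)}\le\frac{d+ks}{1+s}\le d\,\mathcal G(s)+1 .$$
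Apply Theorem 6.2(a). ∎

**Remark 6.4 (the radius of the 0.85 test).** At fixed $s$ we have $\theta=s\sigma/R$. So (a) and (b) meet as $R/\sigma$ and $d$ tend to infinity. The equation $\mathcal G(s)=0.85$ has the solution
$$s=\frac{\sqrt{0.15}}{1-\sqrt{0.15}}=0.632\ldots$$
In this limit, a perturbation that moves every singular value by a vanishing fraction can remove a constant fraction of the total.

## 7 Contributions and open problems

| What is new | Statement | Status | Closest earlier work |
|---|---|---|---|
| The upper end is hard, with gap $(1-\varepsilon)d$ against $\varepsilon d$ | Theorem 4.1(a), (b) | proved | Upper bounds [1, 3, 4]; hardness for other problems [7, 8, 16, 17] |
| The $0.85d$ test is hard over a ball | Theorem 4.1(d) | proved | The test [1] |
| Radius factor $6$ is achievable, and factors below $2/\sqrt3$ are not | Theorems 4.1(c), 5.2 | proved | Column selection [14]; halving [10, 18, 19] |
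| Stability bound without $n$ or the largest singular value | Lemma 3.6 | proved | [1, C7] |
| Formula for the minimum, and its extremal law | Theorems 6.2, 6.3 | proved | Exact saturation [3, 4] |

Theorems 5.2 and 6.2(c), with Remark 3.7, supply two-sided certificates of the kind requested in [1]. Theorem 4.1 shows that the loss in the radius on the upper side is unavoidable unless P = NP.

### 7.1 Limitations

- *Conditioning.* The large gaps in Theorem 4.1(a)–(b) need ill-conditioned matrices. By (2), $\tau$ moves by at most $35h/\sqrt\lambda$ when $\lambda\in\Lambda(W)$. In that range we prove hardness only for the verdict itself.
- *Small singular values.* The certificates are informative when $h$ is small compared with $\gamma$. They do not cover singular $WW^\top$ with $\lambda=0$.
- *Witnesses.* Theorem 5.2 computes a valid bound efficiently. The perturbation that nearly attains it is only shown to exist.

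### 7.2 Open problems

1. *The best radius factor.* For the upper end it lies between $2/\sqrt3$ and $3+2\sqrt2$.
2. *The minimum far from saturation.* Can $\tau^-(h)$ be approximated within $O(\theta)$ in polynomial time when $\Delta$ is large?
3. *Bounded condition number.* Does Theorem 4.1(a) hold with $h\le\varepsilon\sigma_{\min}(W)$ and a condition number that depends only on $\varepsilon$?
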